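\documentclass[aps,notitlepage,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newenvironment{proof}[1][Proof]{\par\smallskip\noindent\textbf{#1.} }{\hfill$\blacksquare$\par\smallskip}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\kett}[1]{|#1\rangle\!\rangle}
\newcommand{\braa}[1]{\langle\!\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ox}{\otimes}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\oU}{\mathrm{U}}
\newcommand{\oO}{\mathrm{O}}

\begin{document}
\title{Optimal subgroup tests for quantum dynamics from a dimension count}
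\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen \emph{et al.} bounded the type-II error of testing a symmetry of an unknown unitary, from above by common-eigenstate protocols and from below by a max-relative entropy. They checked by computer that the bounds meet for real and for diagonal qubit unitaries with few queries, and Hayashi \emph{et al.} later proved tightness for compact groups using irreducible representations. We give a short proof by linear algebra. The two bounds are obtained for arbitrary distributions. When the hypotheses are the Haar measures of a compact group and of a closed subgroup, a single trace inequality shows that the lower bound is attained by a parallel protocol and equals a ratio of dimensions of two orbit spans. Counting monomials then gives optimal ancilla-free tests of time-reversal symmetry (T-symmetry) and diagonal symmetry (Z-symmetry) against Haar-random unitaries, in every dimension and for every number $m$ of forward queries. For qubits this recovers the $m^{-2}$ decay of the type-II error.
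\end{abstract}

\maketitle

\textbf{Introduction.---}
A symmetry constrains what a quantum evolution can do, and it can often be detected without learning the evolution. Two basic examples are T-symmetry, which here means that the unitary is a real matrix, and Z-symmetry, which means that it is diagonal. The first is a standard example of the advantage of quantum memory in learning from experiments~\cite{Aharonov,Huang}.

Chen, Zhu, He, Liu and Wang~\cite{Chen} cast this task as asymmetric hypothesis testing. Their main theorem consists of an upper and a lower bound on the type-II error. For qubits they found optimal input states with up to six queries for T-symmetry and five for Z-symmetry. The errors were evaluated by Haar integration, and optimality was verified by computer. Hayashi, Chen, Zhu and Wang~\cite{Hayashi} then proved that parallel protocols attain the lower bound for every closed subgroup of a compact group, and settled both qubit problems, without ancillas, for all query numbers. Their solution passes through the irreducible representations of the two groups and the branching multiplicities between them. Cao, Chen, Zhu and Wang~\cite{Cao} refined the converse for parallel protocols using Schur--Weyl duality. They also found the optimal occupation numbers and the decay rate for Z-symmetry in every dimension.

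In this paper, we prove the main theorem of Ref.~\cite{Chen}, its tightness, and the optimal values without decomposing any representation. The two bounds were already easy, and there we only remove the use of semidefinite programming duality. The real saving is in showing that they meet. Every vector yields a protocol whose error is a ratio of two dimensions, and the one-line inequality~\eqref{eq:key} shows that a top eigenvector of the likelihood-ratio operator yields an optimal one. This replaces the Schur decomposition, the branching multiplicities, the Haar integrals and the computer verification. The method also gives a closed form for T-symmetry beyond qubits, for which we know of no earlier reference.

Some ingredients are borrowed. The normalization in our protocol is that of the square-root measurement~\cite{Hausladen}. The dimension of an orbit span is known to govern the optimal estimation of a group element~\cite{CDPS,BCMP}, which is in essence the trivial-subgroup case of our formula. Zhandry~\cite{Zhandry} and Copeland and Pommersheim~\cite{Copeland} solved the related problem of identifying a coset in a finite group, the latter in terms of dimension ratios for induced representations.

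\textbf{Testing unitary distributions.---}
Fix $d\ge2$ and $m\ge1$. A unitary $U$ is drawn once from one of two distributions $\mu_0,\mu_1$ on $\oU(d)$. A protocol makes $m$ queries to $U$, with no access to its inverse or to a controlled version, and \emph{accepts} if it guesses $\mu_0$. Write $\kett{A}=\sum_j\ket j\ox A\ket j$. For parallel, adaptive and indefinite-causal-order protocols alike, the acceptance probability has the form~\cite{CDP,Bavaresco}
\begin{equation}\label{eq:born}
 p(U)=\braa{U^{\ox m}}M\kett{U^{\ox m}},\qquad M\succeq0 .
\end{equation}
With the performance operators $\Omega_i=\EE_{U\sim\mu_i}\kett{U^{\ox m}}\braa{U^{\ox m}}$, the average type-I and type-II errors are
\begin{equation}
 \alpha=1-\tr[M\Omega_0],\qquad \beta=\tr[M\Omega_1].
\end{equation}
For $\epsilon\in[0,1]$, let $\beta^{(m)}_\epsilon$ be the least $\beta$ subject to $\alpha\le\epsilon$. All results below hold whichever of the three classes of protocols is allowed.

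By the \emph{subgroup setting} we mean that $\mu_0$ and $\mu_1$ are the Haar measures of closed subgroups $K\subseteq G$ of $\oU(d)$, respectively. T-symmetry and Z-symmetry testing have $G=\oU(d)$, with $K=\oO(d)$ and $K$ the diagonal group, respectively.

\textbf{Main Results.---}
The \emph{return test} of a unit vector $\ket\psi\in(\CC^d)^{\ox m}$ prepares $U^{\ox m}\ket\psi$, measures $\{\proj\psi,I-\proj\psi\}$, and accepts on the first outcome. It gives the first half of the main theorem. All proofs are in the appendix.

\begin{theorem}[Theorems 1 and 2 of Ref.~\cite{Chen}]\label{thm:up}
For arbitrary $\mu_0,\mu_1$, the return test has operator $M_\psi=\proj\psi^*\ox\proj\psi$ and type-II error $\tr[M_\psi\Omega_1]$. Its type-I error vanishes if and only if $\ket\psi$ is an eigenvector of $U^{\ox m}$ for $\mu_0$-almost every $U$. Hence, with $\min\emptyset=\infty$,
\begin{equation}
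 \beta_0^{(m)}\le\min_\psi\big\{\tr[M_\psi\Omega_1]:\tr[M_\psi\Omega_0]=1\big\}.
\end{equation}
\end{theorem}

In the subgroup setting, good input states can be written down without any optimization. Let $V_U=I\ox U^{\ox m}$, where $I$ acts on a finite-dimensional, possibly trivial, reference system. For a vector $v\neq0$ and $H\in\{K,G\}$, put
\begin{equation}
\begin{aligned}
 \cS_H(v)&=\spn\{V_U\ket v:U\in H\},\\
 n_H(v)&=\dim\cS_H(v).
\end{aligned}
\end{equation}
Define the \emph{flattening} of $v$ by
\begin{equation}\label{eq:flat}
 \ket{\hat v}=\frac{\rho^{-1/2}\ket v}{\sqrt{n_G(v)}},\qquad
 \rho=\EE_{U\sim\mu_1}V_U\proj vV_U^\dagger .
\end{equation}
Inverses are always taken on the support.

\begin{theorem}\label{thm:flat}
In the subgroup setting, $\hat v$ is a unit vector for every $v\ne0$. The parallel protocol that prepares $V_U\ket{\hat v}$ and accepts on the subspace $\cS_K(\hat v)$ accepts every $U\in K$, and has
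\begin{equation}
 \beta=n_K(v)/n_G(v).
\end{equation}
If there is no reference and $n_K(v)=1$, it is the return test of $\hat v$.
\end{theorem}

The reason is that, under $\mu_1$, the average output is maximally mixed on $\cS_G(v)$.

\textbf{The max-relative entropy bound and its tightness.---}
Let
\begin{equation}
 \Lambda=2^{D_{\max}(\Omega_0\|\Omega_1)}=\inf\{t:\Omega_0\preceq t\,\Omega_1\},
\end{equation}
where $D_{\max}$ is the max-relative entropy~\cite{Datta}. The second half of the main theorem is the following.

\begin{theorem}[Theorem 3 of Ref.~\cite{Chen}]\label{thm:low}
For arbitrary $\mu_0,\mu_1$ and every $\epsilon\in[0,1]$, we have $\beta_\epsilon^{(m)}\ge(1-\epsilon)/\Lambda$.
\end{theorem}

In the subgroup setting, $\Lambda$ is the top eigenvalue of the likelihood-ratio operator $\Gamma=\Omega_1^{-1/2}\Omega_0\Omega_1^{-1/2}$. We regard the first tensor factor of $\kett{\cdot}$ as the reference. If $v$ is a top eigenvector and $P_H$ projects onto $\cS_H(v)$, then
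\begin{equation}\label{eq:key}
 \Lambda\,n_K(v)=\tr[P_K\Gamma]\le\tr[P_G\Gamma]\le n_G(v).
\end{equation}
The equality holds because $\Gamma$ commutes with $K$. The last step holds because the $G$-average of $\Gamma$ is a projector. Thus the protocol of Theorem~\ref{thm:flat} meets the bound of Theorem~\ref{thm:low}.

\begin{theorem}\label{thm:tight}
In the subgroup setting,
\begin{equation}\label{eq:ratio}
 \beta_0^{(m)}=\frac1\Lambda=\min_{v\ne0}\frac{n_K(v)}{n_G(v)},
\end{equation}
where any finite-dimensional reference is allowed. Every top eigenvector of $\Gamma$ attains the minimum, and its flattening gives an optimal parallel protocol.
\end{theorem}

The first equality and the optimality of parallel protocols are due to Ref.~\cite{Hayashi}. They are stated there for an arbitrary finite-dimensional unitary representation, which is our case $m=1$ applied to the images of the two groups.

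\textbf{Explicit Protocols.---}
For both symmetries, an optimal state is obtained by flattening a product of the one- or two-query test states.

\textit{T-symmetry.} Every real unitary $O$ satisfies $(O\ox O)\ket{\Phi^+}=\ket{\Phi^+}$, where $\ket{\Phi^+}=d^{-1/2}\sum_j\ket{jj}$. We start from copies of this state.

\begin{theorem}\label{thm:T}
Let $G=\oU(d)$, $K=\oO(d)$, $k=\lfloor m/2\rfloor$ and $s=d(d+1)/2$. Then
\begin{equation}
 \beta_0^{(m)}=\binom{k+s-1}{k}^{-1}.
\end{equation}
This is attained without ancillas by the return test of the flattening of $\ket{\Phi^+}^{\ox k}$, with one query unused if $m$ is odd.
\end{theorem}

\textit{Z-symmetry.} Here we start from a basis string.

\begin{theorem}\label{thm:Z}
Let $G=\oU(d)$ and let $K$ be its diagonal subgroup. Split $m$ into integers $a_0,\dots,a_{d-1}\ge0$ that differ by at most one. Then
\begin{equation}
 \beta_0^{(m)}=\prod_{j=0}^{d-1}\binom{a_j+d-1}{d-1}^{-1}.
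\end{equation}
This is attained without ancillas by the return test of the flattening of $\bigotimes_j\ket j^{\ox a_j}$.
\end{theorem}

The optimality of the balanced split was shown in Ref.~\cite{Cao}. For qubits, the two errors are $2/[(k+1)(k+2)]$ and $1/\lfloor(m+2)^2/4\rfloor$, as found in Ref.~\cite{Hayashi}. Table~\ref{tab} lists the first values, which include those of Ref.~\cite{Chen}. Without flattening, the qubit return tests of $\ket{\Phi^+}^{\ox k}$ and $\ket0^{\ox m}$ have the larger errors $1/(2k+1)$ and $1/(m+1)$~\cite{Chen}.

As an example, take $\ket v=\ket{10}$. Then $\rho$ equals $1/6$ on the triplet and $1/2$ on the singlet, so $\ket{\hat v}=\sin\frac\pi{12}\ket{01}+\cos\frac\pi{12}\ket{10}$. This is the two-query state of Ref.~\cite{Chen}.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
\textbf{Queries $m$}&1&2&3&4&5&6\\\hline
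T-symmetry&$1$&$1/3$&$1/3$&$1/6$&$1/6$&$1/10$\\\hline
Z-symmetry&$1/2$&$1/4$&$1/6$&$1/9$&$1/12$&$1/16$\\\hline
\end{tabular}
\caption{Optimal errors $\beta_0^{(m)}$ for qubits. Each denominator is the dimension of an orbit span.}
\label{tab}
\end{table}

\textbf{Error tolerance.---}
Reject with probability $\epsilon$, and otherwise run an optimal protocol with zero type-I error. The result accepts each $U\in K$ with probability $1-\epsilon$ and has $\beta=(1-\epsilon)/\Lambda$. By Theorem~\ref{thm:low}, in the subgroup setting we therefore have
\begin{equation}
 \beta_\epsilon^{(m)}=(1-\epsilon)\beta_0^{(m)},
\end{equation}
whether the type-I error is averaged or maximized over $K$.

\textbf{Concluding remarks.---}
Testing a subgroup against a Haar-random alternative amounts to making one orbit span as small as possible relative to another. Causal structure cannot help, because the converse uses only $M\succeq0$ and an extremal vector for that converse already supplies a parallel protocol. Our proof of tightness needs both distributions to be Haar measures. We have counted only queries, and have not bounded the gate cost of preparing the flattened states.

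\clearpage
\onecolumngrid
\begin{center}
\textbf{\large Appendix for\\ ``Optimal subgroup tests for quantum dynamics from a dimension count''}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{secnumdepth}{3}

Sections~\ref{sec:pre}--\ref{sec:low} contain the complete proof of the two bounds and of tightness. Section~\ref{sec:explicit} evaluates the optimum for Z-symmetry and for qubit T-symmetry. Section~\ref{sec:further} goes beyond Ref.~\cite{Chen} and is not needed for any of its results.

\section{Preliminaries}\label{sec:pre}

\begin{lemma}\label{lem:avg}
Let $H\subseteq\oU(d)$ be a closed subgroup. The Haar average $\EE_{U\in H}V_U\proj vV_U^\dagger$ commutes with $V_U$ for every $U\in H$, and its support is $\cS_H(v)$.
\end{lemma}
\begin{proof}
The first claim is the invariance of Haar measure. A vector $w$ is in the kernel if and only if $\EE|\bra wV_U\ket v|^2=0$. The integrand is continuous and Haar measure has full support, so this means $w\perp\cS_H(v)$.
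\end{proof}

The inverse square root and the support projector of this average commute with the same operators. We abbreviate this to ``commute with $H$''.

\section{Upper bound and protocols}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Since $(\bra\psi^*\ox\bra\psi)\kett A=\bra\psi A\ket\psi$, the acceptance probability $|\bra\psi U^{\ox m}\ket\psi|^2$ has the form~\eqref{eq:born} with $M=M_\psi$. By Cauchy--Schwarz it is at most $1$, with equality exactly when $\ket\psi$ is an eigenvector of $U^{\ox m}$. Its $\mu_0$-average is therefore $1$ if and only if this happens almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Let $P_G$ project onto $\cS_G(v)$. By Lemma~\ref{lem:avg}, $\rho^{-1/2}$ commutes with $G$ and is invertible on $\cS_G(v)$. Hence
\begin{equation}
 \EE_{U\sim\mu_1}V_U\proj{\hat v}V_U^\dagger=\frac{\rho^{-1/2}\rho\,\rho^{-1/2}}{n_G(v)}=\frac{P_G}{n_G(v)}.
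\end{equation}
Taking traces shows that $\|\hat v\|=1$. The accepting subspace $\cS_K(\hat v)=\rho^{-1/2}\cS_K(v)$ lies in $\cS_G(v)$ and has dimension $n_K(v)$, so $\beta=n_K(v)/n_G(v)$. By definition it contains $V_U\ket{\hat v}$ for every $U\in K$. If $n_K(v)=1$, it is the line through $\hat v$.
\end{proof}

\section{Lower bound and tightness}\label{sec:low}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
If $\Lambda=\infty$ there is nothing to prove. Otherwise $\Omega_0\preceq\Lambda\Omega_1$, and $M\succeq0$ gives $1-\epsilon\le\tr[M\Omega_0]\le\Lambda\tr[M\Omega_1]=\Lambda\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Since $\kett{U^{\ox m}}=V_U\kett I$, Lemma~\ref{lem:avg} applies to both performance operators. Thus $\Omega_0$ commutes with $K$, $\Omega_1$ commutes with $G$, and the support of $\Omega_0$ lies in that of $\Omega_1$. It follows that $\Gamma\succeq0$ commutes with $K$ and has top eigenvalue $\Lambda$. By invariance of $\mu_1$, the $G$-average of $\Omega_0$ is $\Omega_1$, so
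\begin{equation}
 \overline\Gamma:=\EE_{U\sim\mu_1}V_U\Gamma V_U^\dagger=\Omega_1^{-1/2}\Omega_1\Omega_1^{-1/2}\preceq I .
\end{equation}
Let $v$ be any top eigenvector, and let $P_K\preceq P_G$ project onto $\cS_K(v)\subseteq\cS_G(v)$. As $\Gamma$ commutes with $K$, it equals $\Lambda$ on all of $\cS_K(v)$. As $P_G$ commutes with $G$, averaging $\Gamma$ does not change $\tr[P_G\Gamma]$. Therefore
\begin{equation}
 \Lambda\,n_K(v)=\tr[P_K\Gamma]\le\tr[P_G\Gamma]=\tr[P_G\overline\Gamma]\le n_G(v).
\end{equation}
Together with Theorems~\ref{thm:low} and~\ref{thm:flat}, this gives
\begin{equation}
 \frac1\Lambda\le\beta_0^{(m)}\le\inf_{w\ne0}\frac{n_K(w)}{n_G(w)}\le\frac{n_K(v)}{n_G(v)}\le\frac1\Lambda ,
\end{equation}
so equality holds throughout.
\end{proof}

\section{Proofs for the explicit protocols}\label{sec:explicit}

\subsection{Two facts on orbit spans}

In this section $G=\oU(d)$, and $V_X=I\ox X^{\ox m}$ for any matrix $X$. By polarization, the vectors $x^{\ox k}$ with $x\in\CC^r$ span $\Sym^k(\CC^r)$. Its dimension is $\binom{k+r-1}{k}$, the number of monomials of degree $k$ in $r$ variables.

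Given an orthonormal basis of $\CC^d$, say that $v$ has \emph{type} $a=(a_0,\dots,a_{d-1})$ if every basis string of the query systems that occurs in $v$ contains the letter $j$ exactly $a_j$ times. Put $F(a)=\prod_j\binom{a_j+d-1}{d-1}$.

\begin{lemma}\label{lem:span}
(i) $V_X\ket v\in\cS_G(v)$ for every complex matrix $X$. (ii) If $v$ has type $a$ in some orthonormal basis, then $n_G(v)\le F(a)$.
\end{lemma}
\begin{proof}
(i) Let $w\perp\cS_G(v)$. The entire function $A\mapsto\bra wV_{\exp(iA)}\ket v$ vanishes on Hermitian matrices, that is, at all real coordinates in a Hermitian basis. It therefore vanishes identically. So the polynomial $X\mapsto\bra wV_X\ket v$ vanishes near $I$, and hence everywhere.

(ii) Write $U$ in the given basis. Then $V_U\ket v$ is a vector-valued polynomial, homogeneous of degree $a_j$ in column $j$ of $U$. There are $F(a)$ such monomials, and the orbit lies in the span of their coefficient vectors.
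\end{proof}

\subsection{The optimal protocols}

\begin{proof}[Proof of Theorem~\ref{thm:T}: the protocol for all $d$, and optimality for $d=2$]
Use $2k$ queries and $\ket v=\ket{\Phi^+}^{\ox k}$; for $k=0$ this means always accepting. We have $V_X\ket v=d^{-k/2}\kett{XX^T}^{\ox k}$, so $n_K(v)=1$. The matrices $XX^T$ are exactly the complex symmetric matrices, because a complex quadratic form in $d$ variables is a sum of $d$ squares. They form a space of dimension $s$. Lemma~\ref{lem:span}(i) now gives $n_G(v)=\binom{k+s-1}k$, and Theorem~\ref{thm:flat} gives the stated error.

Let $d=2$. An extra query can be ignored, so it suffices to prove optimality for $m=2k+1$. The rotations in $\oO(2)$ commute and preserve the top eigenspace of $\Gamma$, so they have a common eigenvector $v$ there. In the basis $\ket{e_\pm}=(\ket0\pm i\ket1)/\sqrt2$ they act on type $(a,b)$ by $e^{i(a-b)\theta}$. Hence $v$ has a single type $(a,b)$ with $a+b=2k+1$, and
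\begin{equation}
 n_G(v)\le(a+1)(b+1)\le(k+1)(k+2)
\end{equation}
by Lemma~\ref{lem:span}(ii). The reflection $\operatorname{diag}(1,-1)$ exchanges $e_+$ and $e_-$. It maps $v$ to a vector of type $(b,a)\ne(a,b)$, so $n_K(v)\ge2$. Theorem~\ref{thm:tight} gives $\beta_0^{(m)}\ge2/[(k+1)(k+2)]$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Z}]
For any type $a$, the string $\ket v=\bigotimes_j\ket j^{\ox a_j}$ has $n_K(v)=1$. Moreover $V_X\ket v=\bigotimes_jx_j^{\ox a_j}$, where the columns $x_j$ of $X$ are arbitrary. Lemma~\ref{lem:span}(i) gives $\cS_G(v)=\bigotimes_j\Sym^{a_j}(\CC^d)$, so Theorem~\ref{thm:flat} gives the error $1/F(a)$.

Conversely, $K$ is abelian, so it has a common eigenvector in the top eigenspace of $\Gamma$. Distinct types carry distinct characters of $K$, so this vector has a single type. Theorem~\ref{thm:tight} and Lemma~\ref{lem:span}(ii) give $\beta_0^{(m)}\ge1/\max_aF(a)$. Finally, raising $a_j$ by one multiplies $F$ by $(a_j+d)/(a_j+1)$, which decreases with $a_j$. The maximum is therefore at the balanced split.
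\end{proof}

\subsection{The repetition protocols}

For a Haar-random qubit unitary, $t=|\bra eU\ket e|^2$ is uniform on $[0,1]$ for any unit vector $e$. The return test of $\ket0^{\ox m}$ thus has error $\EE\,t^m=1/(m+1)$. Since $\ket{\Phi^+}=(\ket{e_+e_-}+\ket{e_-e_+})/\sqrt2$, taking $e=e_+$ gives $|\bra{\Phi^+}U^{\ox2}\ket{\Phi^+}|=|U_{++}U_{--}+U_{+-}U_{-+}|=|2t-1|$. The return test of $\ket{\Phi^+}^{\ox k}$ thus has error $\EE(2t-1)^{2k}=1/(2k+1)$.

\section{Further consequences}\label{sec:further}

\subsection{T-symmetry in arbitrary dimension}

\begin{proof}[Proof of Theorem~\ref{thm:T}: optimality for all $d$]
For a $d\times d$ matrix $A$, let $J(A)$ be the sum of $A$ acting on each of the $m$ query systems. Let $\mathcal L$ be the complex span of the operators $J(A)^k$ with $A$ real symmetric. These are homogeneous of degree $k$ in $s$ variables, so $\dim\mathcal L\le\binom{k+s-1}k$. We show that, for every $v$ and $X$,
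\begin{equation}\label{eq:contain}
 V_X\ket v\in\spn\{Lw:L\in\mathcal L,\ w\in\cS_K(v)\}.
\end{equation}
This gives $n_G(v)\le n_K(v)\dim\mathcal L$, and Theorem~\ref{thm:tight} finishes the proof.

The left side of~\eqref{eq:contain} is polynomial in $X$, so we may take $X$ real. Write $X=SO$ with $S$ real symmetric and $O\in\oO(d)$. Let $\{e_j\}$ be a real orthonormal eigenbasis of $S$, and let $N_j=J(\proj{e_j})$. These operators commute and sum to $mI$. Now $V_O\ket v\in\cS_K(v)$, and $V_S$ is a linear combination of the projectors $\Pi_a$ onto the types in this basis. Write $a_j=2c_j+r_j$ with $r_j\in\{0,1\}$, so that $\sum_jc_j\le k$. Then
\begin{equation}\label{eq:interp}
 \Pi_a=\prod_j\binom{(N_j-r_j)/2}{c_j}\cdot\prod_j\frac{I+(-1)^{N_j-r_j}}2 ,
\end{equation}
where the binomial coefficients are read as polynomials. Indeed, the second product keeps only the types $2c'+r$ with integers $c'_j\ge0$. For these $\sum_jc'_j=\sum_jc_j$, so $\prod_j\binom{c'_j}{c_j}$ is $1$ if $c'=c$ and $0$ otherwise.

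The second product in~\eqref{eq:interp} preserves $\cS_K(v)$, because $(-1)^{N_j}=V_{I-2\proj{e_j}}$ comes from a real reflection. The first is a polynomial of degree at most $k$ in the $N_j$, and $\sum_jN_j/m=I$ lets us make it homogeneous of degree $k$. By polarization it is a combination of the powers $(\sum_jh_jN_j)^k=J(\sum_jh_j\proj{e_j})^k$ with real $h_j$, so it lies in $\mathcal L$. This proves~\eqref{eq:contain}.
\end{proof}

\subsection{The branching formula}

For comparison only, we translate Eq.~\eqref{eq:ratio} into the formula of Ref.~\cite{Hayashi}. In the subgroup setting, let $\lambda$ range over the irreducible representations of $G$ that occur in $U^{\ox m}$. Let $\eta$ range over those of $K$ that occur there, with multiplicity $n_{\eta\lambda}$ in $\lambda$. Writing $d_\lambda,d_\eta$ for the dimensions, the formula is
\begin{equation}
 \Lambda=\max_\eta\frac1{d_\eta}\sum_\lambda d_\lambda n_{\eta\lambda}.
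\end{equation}
For ``$\le$'', take $v$ in an irreducible $K$-subspace $\eta$ of the top eigenspace of $\Gamma$. A $G$-map $\cS_G(v)\to\lambda$ is determined by its restriction to $\cS_K(v)\cong\eta$. So $\lambda$ occurs in $\cS_G(v)$ at most $n_{\eta\lambda}$ times.

For ``$\ge$'', fix $\eta$, a nonzero $w\in\eta$, and bases $\{\iota_{\lambda i}\}_i$ of $\operatorname{Hom}_K(\eta,\lambda)$. With a large enough reference, take $v=\bigoplus_{\lambda,i}\iota_{\lambda i}w$ in $\bigoplus_\lambda\lambda^{\oplus n_{\eta\lambda}}$, so that $n_K(v)=d_\eta$. If $\cS_G(v)$ were a proper subspace of this sum, a nonzero $G$-map to some $\lambda$ would vanish on it. By Schur's lemma this would be a linear relation among the $\iota_{\lambda i}$, which is impossible. Hence $n_G(v)=\sum_\lambda d_\lambda n_{\eta\lambda}$.

\end{document}
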